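\documentclass[onecolumn,10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\large\bf A Landau--Pollak uncertainty relation with quantum memory,\\ with applications to entanglement recovery and joint guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound how well the holder of a quantum memory $B$ can guess the outcomes of incompatible measurements on a system $A$, in terms of the optimal entanglement recovery fidelity $R$. All systems are finite-dimensional. For two mutually unbiased bases, the guessing probabilities obey the Landau--Pollak relation with the overlap replaced by $R$. For Fourier-conjugate bases this gives the exact boundary of the allowed region whenever $1/R$ is an integer no larger than $|A|$. The proof constructs an explicit recovery operation, and also gives a union bound for jointly guessing two classical variables. For any two projective measurements of overlap $c$, we show that the guessing probabilities sum to at most $1+\sqrt{c|A|R}$, which can be attained. For any number of projective measurements we obtain a similar bound whose square-root term is optimal up to a factor of $\sqrt2$.
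\end{abstract}

\section{Introduction}

The uncertainty principle limits our ability to predict the outcomes of incompatible measurements, but the limit depends on what the predictor holds. Berta et al.~\cite{berta10} made this precise with a game. Bob sends a system $A$ to Alice and keeps a memory $B$. She measures one of two observables $X$ and $Z$, announces which, and he guesses the result. Their relation shows that Bob can beat the memoryless entropic bound only if the conditional entropy of $A$ given $B$ is negative. It concerns entropies, however, and does not say how often he can win.

Renes studied the winning probabilities in two versions of the game~\cite{renes16}. In the tripartite version the two predictions are made by different parties. For conjugate observables he later showed that the allowed region is bounded by an ellipse~\cite{renes17}. That ellipse is the memoryless relation of Landau and Pollak~\cite{landau61,maassen88}, so quantum memory brings no advantage there. In the original, bipartite game it does, and the question is how much entanglement a given advantage requires.

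Here we show that the same family of ellipses governs the bipartite game, with the inverse of the recovery fidelity in the role of the dimension. The tripartite result is a special case. The relation also has the right threshold: any advantage over the memoryless bound requires negative conditional min-entropy, and hence distillable entanglement. Its proof rests on a way of merging two measurements into one, in which the two orders of performing them interfere. By a separate argument we then bound the sum of the guessing probabilities for observables which are not conjugate, and for more than two observables.

\section{Setup}

\subsection{Guessing probabilities and entanglement recovery}

All Hilbert spaces are finite-dimensional, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. For a classical-quantum state $\sum_i\ketbra i_X\otimes\rho_i$, let $P(X|B)$ be the optimal probability of guessing $X$ by measuring $B$. For a bipartite state $\rho_{AB}$, let $R(A|B)$ be the largest squared fidelity with the maximally entangled state $\Phi_{AA'}$ that can be reached by a channel from $B$ to $A'\simeq A$. By \cite{konig09},
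\begin{align}
P(X|B)&=\min\{\tr\,\sigma:\ \rho_i\le\sigma\text{ for all }i\}\,,\label{eq:P}\\
R(A|B)&=\max\{\tr[\rho G]:\ G_{AB}\ge0,\ \tr_A G\le \id_B/|A|\}\label{eq:Rmax}\\
&=\min\{\tr\,\sigma/|A|:\ \rho_{AB}\le\id_A\otimes\sigma_B\}\,.\label{eq:Rmin}
\end{align}
Thus $|A|R(A|B)=2^{-H_{\min}(A|B)}$. The fidelity $R_{\rm pg}\le R$ of the pretty good recovery satisfies~\cite{berta14}
\begin{align}\label{eq:Rpg}
|A|R_{\rm pg}(A|B)=\|\rho_B^{-1/4}\rho_{AB}\rho_B^{-1/4}\|_2^2\,.
\end{align}
Separable states have $R\le1/|A|$, and every state with $R>1/|A|$ is distillable~\cite{horodecki99}.

\subsection{The uncertainty game}

An observable $X$ on $A$ is a projective measurement $\{X_i\}$, and $P(X|B)$ refers to the state obtained by performing it on $\rho_{AB}$. The overlap of two observables is $c=\max_{i,j}\tr[X_iZ_j]$. They are \emph{conjugate} if they are mutually unbiased bases, so that $\tr[X_iZ_j]=1/|A|$ for all $i,j$.

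Let $\{\Lambda_i\}$ and $\{\Gamma_j\}$ be Bob's optimal measurements. By Naimark's theorem we may take any finite number of measurements to be projective after embedding $B$ in a larger space, which changes none of the above quantities. Then
\begin{align*}
\Pi_X=\sum_iX_i\otimes\Lambda_i\qquad\text{and}\qquad\Pi_Z=\sum_jZ_j\otimes\Gamma_j
\end{align*}
are projections, with $P(X|B)=\tr[\rho\Pi_X]$ and $P(Z|B)=\tr[\rho\Pi_Z]$. For every $\xi\ge0$ on $B$ they satisfy
\begin{align}
\tr_A[\Pi_X\Pi_Z\Pi_X]&=\sum_{i,j}\tr[X_iZ_j]\,\Lambda_i\Gamma_j\Lambda_i\le c\,\id_B\,,\label{eq:b1}\\
\|\Pi_X\xi\Pi_Z\|_2^2&=\sum_{i,j}\tr[X_iZ_j]\,\|\Lambda_i\xi\Gamma_j\|_2^2\le c\,\tr_B[\xi^2]\,,\label{eq:b0}
\end{align}
and likewise with $X$ and $Z$ interchanged.

\section{Bounds}

Our main result is the following pair of inequalities.

\begin{prop}\label{prop:main}
For every state $\rho_{AB}$ and conjugate observables $X$ and $Z$ on $A$,
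\begin{align}\label{eq:mainq}
\arccos\sqrt{P(X|B)}+\arccos\sqrt{P(Z|B)}\ \ge\ \arccos\sqrt{R(A|B)}\,.
\end{align}
For every state $\rho_{XYB}$ which is classical on $X$ and $Y$,
\begin{align}\label{eq:mainc}
\arccos\sqrt{P(X|B)}+\arccos\sqrt{P(Y|B)}\ \ge\ \arccos\sqrt{P(XY|B)}\,.
\end{align}
\end{prop}

Write $x=\cos^2\alpha$ and $z=\cos^2\beta$ for the two guessing probabilities, with $\alpha,\beta\in[0,\pi/2]$. Then \eqref{eq:mainq} says that $R\ge\cos^2(\alpha+\beta)$ whenever $x+z\ge1$.

The closest earlier relation is that of \cite{renes16}, which has the guessing probabilities in place of their square roots on the left of \eqref{eq:mainq}. Combining \cite{berta14} with the Barnum--Knill bound~\cite{barnum02} gives $R\ge x^2+z^2-1$. Both are trivial when $x^2+z^2\le1$. Applying the two tests in succession does better. The operator $\Pi_Z\Pi_X\Pi_Z$ is feasible in \eqref{eq:Rmax}, and the triangle inequality for angles then gives $R\ge z\cos^2(\alpha+\beta)$ for $x+z\ge1$. But when $\alpha,\beta>0$ this reaches neither the boundary nor the threshold found in Section~\ref{sec:equality}.

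Other constructions of recovery operations from guessing measurements appear in \cite{nakata22,utsumi26}, and the optimal trade-off for the average guessing probability of a qubit is treated in \cite{han21}. Inequality \eqref{eq:mainc} is a union bound for the optimal joint measurement, whereas those of \cite{gao15,odonnell22} concern sequential measurements.

\subsection{Merging two measurements}

Both inequalities follow from one operator statement, which does not refer to a state.

\begin{lemma}\label{lem:merge}
Let $0<\beta\le\alpha$ with $\alpha+\beta<\pi/2$, and put $x=\cos^2\alpha$, $z=\cos^2\beta$, $r=\cos^2(\alpha+\beta)$, and $\theta=\sin^2\alpha/\sin^2(\alpha+\beta)$. There are $w_1,w_2>0$, depending only on $\alpha$ and $\beta$, with the following property. For any projection $M$ and projective measurement $\{N_y\}$ on the same space, there are operators $G_y\ge0$ such that
\begin{align}
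\sum_yG_y&\le(1-\theta)M+\theta\sum_yN_yMN_y\,,\label{eq:norm}\\
G_y&\ge W_y:=r+w_1(M-x)+w_2(N_y-z)\,.\label{eq:succ}
\end{align}
\end{lemma}

\begin{proof}
\emph{Parameters.} Set
\begin{align*}
p=\frac{\sin\beta\cos\alpha}{\sin(\alpha+\beta)}\,,\qquad q=1-p\,,\qquad s=\frac pq\,,\qquad \eps=\frac{\tan\alpha}{\tan(\alpha+\beta)}\,,\qquad \chi=\frac{2\eps^3p}{1-\eps p}\,.
\end{align*}
The addition formulas give
\begin{align}\label{eq:par}
\theta=q-\eps p\,,\qquad x=\frac p{1-\eps}\,,\qquad z=\frac{q^2}\theta\,,\qquad r=\frac{\eps^2p}{(1-\eps)\theta}\,.
\end{align}
We have $s=\tan\beta/\tan\alpha\le1$ and $\eps/q=\cos(\alpha+\beta)/(\cos\alpha\cos\beta)<1$. Hence $\eps s<p<1-\eps$, so that $\eps p\le\frac14$ and $\eps^3p\le\frac{27}{256}$. It follows that
\begin{align}\label{eq:chi}
\chi\le\tfrac13\,,\qquad\chi\le\tfrac23\eps^2\,,\qquad\chi(1+q^{-2})\le\tfrac83(\eps^3p+\eps p)<1\,.
\end{align}
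Choose $w_1=r/(\eps x)$ and $w_2=rq/(\eps pz)$. By \eqref{eq:par},
\begin{align}\label{eq:W}
\frac\theta{\eps^2}W_y=\frac{(1-\eps)M+(\theta/q)N_y-(1-\eps p)}{\eps(1-\eps)}\,.
\end{align}

\emph{Construction.} For a real number $d$ put
\begin{align*}
g=1+d\,,\qquad\kappa=1+sd\,,\qquad\ell=1-2\eps d-d^2\,.
\end{align*}
On the interval $-1\le d<\sqrt{1+\eps^2}-\eps$ we have $\ell>0$ and $|d|\le1$, and $g^2/\ell$ takes every value in $[0,\infty)$. For each $T\ge0$ fix $d=d(T)$ in this interval with
\begin{align}\label{eq:d}
g^2=T\ell\,.
\end{align}
In this way $d$, $g$, $\kappa$, and $\ell$ become functions of $T$.

Let $A_y=MN_yM$, so that $\sum_yA_y=M$. For any function $f$ of $T$, let $f_y$ be the operator equal to $f(A_y/r)$ on the range of $M$ and to zero on its complement. Define $\Delta=\sum_yd_y^2A_y$, which satisfies $0\le\Delta\le M$, and
\begin{align}
Q&=M-\eps\sum_yd_yN_y\big(\id-(1-\eps)M\big)+(1-\eps)\chi\Delta\,,\notag\\
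K_y&=\sqrt\theta\,\Big(MN_y+\frac{\eps p}\theta\,g_yQ\Big)\,,\qquad G_y=K_y^\dagger K_y\,.\label{eq:K}
\end{align}
To see what this does, suppose that every nonzero eigenvalue of every $A_y$ equals $r$. Then $Q=M$, and $K_y$ is a linear combination of $MN_y$ and $(MN_yM)^{1/2}$, which are Kraus operators for the two orders of measurement. The remaining terms of $Q$ correct for eigenvalues different from $r$.

\emph{Proof of \eqref{eq:norm}.} Let $\Theta=\sum_yg_yN_y$ and $H=\sum_yh_yA_y$, where $h=1+\eps+(1-\eps)(\eps d+\chi d^2)$. The definition of $Q$ then reads $\eps\Theta=H-Q$. Expanding \eqref{eq:K} and using \eqref{eq:par} and \eqref{eq:d}, we find
\begin{align*}
\sum_yG_y=\theta\sum_yN_yMN_y+p\big(HQ+Q^\dagger H-2Q^\dagger Q\big)+p(1-\eps)\,Q^\dagger\Big(\sum_y\ell_yA_y\Big)Q\,.
\end{align*}
Since $MH=H$, completing a square gives $HQ+Q^\dagger H\le(1+\eps)M+Q^\dagger H^2Q/(1+\eps)$. Moreover $H^2\le\sum_yh_y^2A_y$, because $H$ is the compression of $\bigoplus_yh_y$ by the contraction $\sum_y\ket y\otimes A_y^{1/2}$. As $p(1+\eps)=1-\theta$ and $MQ=Q$, it suffices to show that
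\begin{align*}
\frac{h^2}{1+\eps}+(1-\eps)\ell-2=(1-\eps)\,d^2\Big[2\chi+\frac{1-\eps}{1+\eps}(\eps+\chi d)^2-1\Big]
\end{align*}
is not positive. Now $|\eps+\chi d|\le\eps+\frac13\le\frac23(1+\eps)$ and $(1-\eps)(\eps+\frac13)\le\frac49$. The bracket is therefore at most $\frac23+\frac8{27}-1<0$.

\emph{Proof of \eqref{eq:succ}.} Fix $y$ and a vector $\psi$, and set
\begin{align*}
u=M\psi\,,\qquad v=N_y\psi\,,\qquad\varphi=\psi-(1-\eps)u\,,\qquad\varphi'=(\id-N_y)\varphi\,,\qquad m=g_y\kappa_yu\,.
\end{align*}
Then $M\varphi=\eps u$ and $\|\psi\|^2=(1-\eps^2)\|u\|^2+\|\varphi'\|^2+\|v-(1-\eps)N_yu\|^2$. We must show that $F=(\theta/\eps^2)\langle\psi,(G_y-W_y)\psi\rangle$ is nonnegative. Use \eqref{eq:W}, together with $\|K_y\psi\|^2\ge2\re\langle k,K_y\psi\rangle-\|k\|^2$ for $k=\eps\kappa_yu/\sqrt\theta$. With $\lambda=(1-\eps p)/(\eps(1-\eps))$, this gives
\begin{align*}
F&\ge\theta\|u\|^2-\|\kappa_yu\|^2+F_1+F_2\,,\\
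F_1&=2p\re\langle m,Q\psi\rangle+\lambda\|\varphi'\|^2\,,\\
F_2&=\frac{2\theta}\eps\re\langle\kappa_yu,v\rangle+\lambda\|v-(1-\eps)N_yu\|^2-\frac{\theta\,\|v\|^2}{q\eps(1-\eps)}\,.
\end{align*}

Only $F_1$ involves the outcomes $y'\ne y$. Since $d_y\varphi=\eps d_yu$,
\begin{align*}
Q\psi=(1-\eps^2d_y)u-\eps\zeta+(1-\eps)\chi\Delta u\,,\qquad\zeta=\sum_{y'\ne y}(d_{y'}-d_y)N_{y'}\varphi\,.
\end{align*}
The Cauchy--Schwarz inequality gives
\begin{align*}
|\langle m,\zeta\rangle|^2\le\|\varphi'\|^2\sum_{y'}\|N_{y'}(d_{y'}-d_y)m\|^2\le2\|\varphi'\|^2\big(\langle m,\Delta m\rangle+\|d_ym\|^2\big)\,.
\end{align*}
The constant $\chi$ was chosen so that $2p^2\eps^2/\lambda=p(1-\eps)\chi$. Hence
\begin{align*}
2p\eps|\langle m,\zeta\rangle|\le\lambda\|\varphi'\|^2+p(1-\eps)\chi\big(\langle m,\Delta m\rangle+\|d_ym\|^2\big)\,.
\end{align*}
Furthermore $2\re\langle m,\Delta u\rangle-\langle m,\Delta m\rangle\ge-\|u-m\|^2$, as $0\le\Delta\le\id$. Altogether,
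\begin{align*}
F_1\ge2p\langle m,(1-\eps^2d_y)u\rangle-p(1-\eps)\chi\big(\|u-m\|^2+\|d_ym\|^2\big)\,.
\end{align*}

Next, $1-\eps p=\theta+p$ and $\theta/q=1-\eps s$, so expanding $F_2$ yields
\begin{align*}
F_2=\frac{p^2\|v\|^2}{q(1-\eps)}-\frac{2p}\eps\re\big\langle N_y(1-\tfrac\theta qd_y)u,v\big\rangle+\frac{(1-\eps p)(1-\eps)}\eps\|N_yu\|^2\,.
\end{align*}
Minimize over $v$ and use $MN_yM=rT_y$. The result is $F_2\ge\langle u,e_yu\rangle$, for the function
\begin{align*}
e=\frac{pT}\theta\Big[\eps(1-\eps p)-q\big(1-\tfrac\theta qd\big)^2\Big]=pT\big[\eps-(1-d)^2+\eps sd^2\big]\,.
\end{align*}

Every remaining term is the expectation in $u$ of a function of $A_y$. Using
\begin{align*}
\theta-\kappa^2+2p\kappa g=p\big[1-\eps+s(1-s)d^2\big]\qquad\text{and}\qquad g\kappa-1=d(1+sg)\,,
\end{align*}
we obtain $F\ge p\langle u,f_yu\rangle$, where
\begin{align*}
f&=f_0+sd^2\big(1-s+\eps T-2\eps^2g\big)-(1-\eps)d^2L\,,\\
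f_0&=1-\eps-2\eps^2dg+T\big[\eps-(1-d)^2\big]\,,\qquad L=\chi\big[(1+sg)^2+g^2\kappa^2\big]\,.
\end{align*}
It remains to check the scalar inequality $f\ge0$. Substituting $T=g^2/\ell$ and multiplying out,
\begin{align*}
f_0=d^2\Big[1-\eps+\frac{\eps g}\ell\big(3+(1-2\eps)^2-(1-2\eps)g\big)\Big]\ge d^2\Big[1-\eps+\frac{2\eps g}\ell\Big]\,,
\end{align*}
where the inequality uses $(1-2\eps)^2-(1-2\eps)g\ge-g^2/4\ge-1$. Since $s\le1$ and $\eps s\le1-\eps$,
\begin{align}\label{eq:f}
f\ge d^2\big[(1-\eps)(1-L)+2\eps g\,(\ell^{-1}-1+\eps)\big]\,.
\end{align}
The quantity $L$ increases with $d$, and at $d=0$ it equals $\chi(1+q^{-2})<1$ by \eqref{eq:chi}. For $d\le0$ both terms in \eqref{eq:f} are therefore nonnegative, the second because $\ell\le1+\eps^2$. For $d>0$ we have $1\le\kappa\le g\le2$, so
\begin{align*}
L-1\le\chi\big[(1+g)^2-4+g^4-1\big]\le3\chi g^3\le2\eps^2g^3\,.
\end{align*}
In this case $\ell^{-1}-1+\eps\ge2\eps d+d^2+\eps\ge\eps g^2$, so the second term in \eqref{eq:f} is at least $2\eps^2g^3$. Again $f\ge0$.
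\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
There is nothing to prove if the two angles on the left sum to $\pi/2$ or more. Otherwise choose $\alpha$ and $\beta$ strictly larger than these angles, with $\alpha+\beta<\pi/2$. By symmetry we may assume $\beta\le\alpha$. It is enough to show that $P(XY|B)$, respectively $R(A|B)$, is at least $r$, since we can then let $\alpha$ and $\beta$ decrease to the true angles.

For \eqref{eq:mainc}, let $\{M_i\}$ and $\{N_y\}$ be optimal projective measurements for $X$ and $Y$. Apply the lemma to each $M_i$ to obtain operators $G_{iy}$. Summing \eqref{eq:norm} over $i$ gives $\sum_{i,y}G_{iy}\le\id$, so these can be completed to a measurement. By \eqref{eq:succ} its success probability is at least $r+w_1(P(X|B)-x)+w_2(P(Y|B)-z)\ge r$.

For \eqref{eq:mainq}, let $U=\sum_j\omega^jX_j$ with $\omega$ a primitive $|A|$th root of unity. Set $M=\Pi_X$ and $N_y=U^y\Pi_ZU^{-y}$ for $y=0,\dots,|A|-1$. Because the bases are unbiased, $\{U^yZ_jU^{-y}\}_y$ is a projective measurement for each $j$, and hence so is $\{N_y\}$. Take $G_y$ from the lemma and put
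\begin{align*}
G=\frac1{|A|}\sum_yU^{-y}G_yU^y\,.
\end{align*}
Since $U$ commutes with $M$, \eqref{eq:succ} gives $G\ge r+w_1(\Pi_X-x)+w_2(\Pi_Z-z)$, so $\tr[\rho G]\ge r$. By \eqref{eq:norm} and \eqref{eq:b1},
\begin{align*}
|A|\,\tr_AG\le(1-\theta)\,\tr_A\Pi_X+\theta|A|\,\tr_A[\Pi_Z\Pi_X\Pi_Z]\le\id_B\,.
\end{align*}
Thus $G$ is feasible in \eqref{eq:Rmax}.
\end{proof}

The recovery operation described by $G$ depends on the state only through Bob's two measurements and their success probabilities.

\subsection{Cases of equality and consequences}\label{sec:equality}

Taking sines in \eqref{eq:mainq} gives a form suited to error correction. With $\delta_X=1-P(X|B)$ and $\delta_Z=1-P(Z|B)$,
\begin{align}\label{eq:small}
1-R(A|B)\le\delta_X+\delta_Z+2\sqrt{\delta_X\delta_Z}\,.
\end{align}

\begin{prop}\label{prop:tight}
Let $X$ and $Z$ be related by the discrete Fourier transform.

(a) For every integer $1\le m\le|A|$ and all $\alpha,\beta\ge0$ with $\alpha+\beta=\arccos m^{-1/2}$, there is a state with $P(X|B)=\cos^2\alpha$, $P(Z|B)=\cos^2\beta$, and $R(A|B)=1/m$.

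(b) The constant $2$ in \eqref{eq:small} cannot be replaced by a smaller one valid for all $|A|$, even if $\delta_X$ and $\delta_Z$ are required to be small.
\end{prop}

\begin{proof}
We first turn joint guessing problems into recovery problems. Given an ensemble $\{\rho_{ij}\}$ on $B_0$ with labels $i,j\in\{0,\dots,|A|-1\}$, let $B=A'B_0$ and $\rho_{AB}=\sum_{i,j}\Phi_{ij}\otimes\rho_{ij}$. Here $\Phi_{ij}$ is the Bell state of $AA'$ with shift $i$ and phase $j$. Bob can guess $X$ by measuring $A'$ and guessing $i$, and $Z$ by measuring $A'$ and guessing $j$. If $\rho_{ij}\le\sigma$ for all $i,j$, then $\rho_{AB}\le\id_{AA'}\otimes\sigma$, so $R(A|B)\le\tr\,\sigma$ by \eqref{eq:Rmin}.

(a) We use the states of the random access code in \cite{tavakoli15}, with unequal weights. In $B_0=\mathbb C^m$ the vector $\ket0$ and the uniform superposition make an angle $\alpha+\beta$. Let $\ket\eta$ lie between them, at angle $\alpha$ from $\ket0$. Apply the $m^2$ shift and phase operators to $\ket\eta$ with equal probabilities. Measuring in the standard basis reveals $i$ with probability $\cos^2\alpha$, and measuring in the Fourier basis reveals $j$ with probability $\cos^2\beta$. Taking $\sigma=\id/m^2$ shows $R(A|B)\le1/m$. By \eqref{eq:mainq}, all three estimates are equalities.

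(b) Let $\ket e$ be the uniform superposition in $B_0=\mathbb C^n$, and let $\ket{\psi_i}=\ket i-(1-t)\ket e/\sqrt n$ for small $t>0$. Take $\rho_{i0}=\ketbra{\psi_i}$ and $\rho_{i1}=n^{-2}\ketbra e$. We leave the ensemble unnormalized, as \eqref{eq:small} is homogeneous in the three errors. Its total weight is $n-1+1/n+t^2$.

Measuring in the standard basis gets $i$ wrong with weight $1-n^{-2}-2t(1-1/n)+O(t^2)$. Testing for $\ket e$ gets $j$ wrong with weight $t^2$. The operator
\begin{align*}
\sigma=\frac{n-1}{n-n^2t^2}\big(\id-\ketbra e\big)+n^{-2}\ketbra e
\end{align*}
dominates every $\rho_{ij}$, since $\bra{\psi_i}\sigma^{-1}\ket{\psi_i}=1$. So recovery fails with weight at least $1-n^{-2}-O(t^2)$. Letting $t\to0$ shows that the constant is at least $2(1-1/n)$. After normalization both guessing errors are $O(1/n)$.
\end{proof}

By \eqref{eq:P}, the same ensembles prove the corresponding statements for \eqref{eq:mainc}. The cross term in \eqref{eq:small}, which is absent from the classical union bound, is therefore needed in full for quantum side information.

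For $m\ge2$, the curve in (a) is an arc of the ellipse
\begin{align*}
m(x+z-1)^2+\frac m{m-1}(x-z)^2=1\,.
\end{align*}
This arc is the exact boundary of what Bob can achieve with $R(A|B)\le1/m$. The case $m=|A|$ contains the tripartite relation of \cite{renes17}. Indeed, if two separate parties make the two guesses, their pair of classical outcomes is a memory which is not entangled with $A$, so $R\le1/|A|$. More generally, every point beyond the memoryless boundary certifies $H_{\min}(A|B)<0$. Bound entanglement is thus of no help in crossing it.

\subsection{Arbitrary observables}

The proof of \eqref{eq:mainq} used unbiasedness. The sum of the guessing probabilities, which determines the probability of winning when Alice chooses her observable uniformly, can be bounded without it.

\begin{prop}\label{prop:sum}
For every state $\rho_{AB}$ and any two observables on $A$ with overlap $c$,
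\begin{align}\label{eq:sum}
P(X|B)+P(Z|B)\le1+\sqrt{c\,|A|\,R(A|B)}=1+\sqrt{c\,2^{-H_{\min}(A|B)}}\,.
\end{align}
\end{prop}

Hilbert--Schmidt estimates like \eqref{eq:b1} and \eqref{eq:b0} are used in \cite{farkas19,farkas25} to bound random access codes of given dimension. That corresponds to $\xi\propto\id$. Here $\xi$ need not commute with Bob's measurements, and we deal with this using the Cauchy--Schwarz step of Barnum and Knill~\cite{barnum02}.

\begin{proof}
Put $S=\Pi_X+\Pi_Z-\id$, $D=\Pi_X-\Pi_Z$, and $t=\tr[\rho S]$. We may assume $0<t\le1$. Let $\sigma>0$ satisfy $\rho\le\id\otimes\sigma$, and put $\xi=\sigma^{1/2}$. By \eqref{eq:Rmin} it suffices to prove $c\,\tr_B\sigma\ge t^2$. We will use the identities
\begin{align*}
SD=-DS\,,\qquad D^2=\id-S^2\,,\qquad\Pi_X\Pi_Z\Pi_X+\Pi_Z\Pi_X\Pi_Z=S^2(\id+S)\,.
\end{align*}

Let $e_j$ be an orthonormal eigenbasis for the positive eigenvalues $s_j\in(0,1]$ of $S$, and put $h_j=1+s_j$. Anticommutation gives $\langle e_j,De_l\rangle=0$. Consequently $a_j=\sqrt{2/h_j}\,\Pi_Xe_j$ and $b_j=\sqrt{2/h_j}\,\Pi_Ze_j$ are two orthonormal families. For $s_j<1$, the vectors $f_j=De_j/\sqrt{1-s_j^2}$ are orthonormal eigenvectors of $S$ with eigenvalues $-s_j$. For $s_j=1$ put $f_j=0$.

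Taking matrix elements of $(\id+S)\xi(\id+S)=2\Pi_X\xi\Pi_Z+2\Pi_Z\xi\Pi_X+D\xi D$ gives
\begin{align}\label{eq:elements}
\sqrt{h_jh_l}\,\langle e_j,\xi e_l\rangle=\langle a_j,\xi b_l\rangle+\langle b_j,\xi a_l\rangle+w_{jl}\langle f_j,\xi f_l\rangle\,,\qquad w_{jl}=\sqrt{(1-s_j)(1-s_l)}\,.
\end{align}
Define $E_+=\frac12\sum_js_j^2h_j\ketbra{e_j}$ and $E_-=\frac12\sum_js_j^2(1-s_j)\ketbra{f_j}$. Their sum is $\frac12S^2(\id+S)$, so \eqref{eq:b1} gives $\tr[\sigma E_+]+\tr[\sigma E_-]\le c\,\tr_B\sigma$. Also $\tr[\sigma E_-]\ge\tr[\xi E_-^{1/2}\xi E_-^{1/2}]$. Adding $t$ times \eqref{eq:b0}, we obtain
\begin{align*}
(1+t)\,c\,\tr_B\sigma\ge\tr[\sigma E_+]+\frac12\sum_{j,l}\Big(t|\langle a_j,\xi b_l\rangle|^2+t|\langle b_j,\xi a_l\rangle|^2+s_js_lw_{jl}|\langle f_j,\xi f_l\rangle|^2\Big)\,.
\end{align*}
By \eqref{eq:elements} and two uses of Cauchy--Schwarz, each term of the sum is at least
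\begin{align*}
\frac{s_js_lh_jh_l}{2s_js_l/t+w_{jl}}\,|\langle e_j,\xi e_l\rangle|^2\ge(1+t)\,\tau_j\tau_l\,|\langle e_j,\xi e_l\rangle|^2\,,\qquad\tau_j=\frac{s_jh_j}{\sqrt{(1+t)(2s_j^2/t+1-s_j)}}\,.
\end{align*}

Let $V=\sum_j\tau_j\ketbra{e_j}$. Since $\xi^{-1}\rho\,\xi^{-1}\le\id$, we have $\|\xi^{-1/2}\rho\,\xi^{-1/2}\|_2\le1$. Hence $\tr[V\xi V\xi]\ge\tr[\rho V]^2\ge2t\,\tr[\rho V]-t^2$, and therefore
\begin{align*}
c\,\tr_B\sigma\ge\tr\Big[\rho\Big(\frac{E_+}{1+t}+tV-\frac{t^2}2\Big)\Big]\,.
\end{align*}
The proof is complete if the operator in parentheses is at least $2tS-t^2$. This is clear where $S\le0$. For an eigenvalue $s_j=nt>0$, put $\gamma=t/(1+t)\le\frac12$ and
\begin{align*}
I=\frac{h_j}{1+t}=1+\gamma(n-1)\,,\qquad J=\frac{2s_j^2/t+1-s_j}{1+t}=1+\gamma(n-1)(2n+1)\,.
\end{align*}
After division by $t^2$, the claim is $\frac12n^2I+nI/\sqrt J+\frac12-2n\ge0$. Using $1/\sqrt J\ge2/(1+J)$, the left side is at least
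\begin{align*}
\frac{(n-1)^2}{2(1+J)}\Big[2+\gamma(2n^2-3n-1)+\gamma^2n^2(2n+1)\Big]\,.
\end{align*}
This is nonnegative because $2n^2-3n-1\ge-\frac{17}8$.
\end{proof}

For any two bases, equality holds in \eqref{eq:sum} with trivial $B$ and the pure state midway between the closest pair of basis vectors. Now adjoin a maximally entangled pair of dimension $n$, whose first half Alice measures in conjugate bases. This leaves the guessing probabilities unchanged, divides $c$ by $n$, and multiplies $|A|R$ by $n$. Equality can thus be attained with arbitrarily much entanglement. As in the entropic relation of \cite{berta10}, the memory enters only by shifting $\log(1/c)$ by a conditional entropy.

\subsection{More than two observables}

With $k$ observables to choose from, Bob can guess one of them perfectly without any memory. The last bound limits how much more he can do. It holds even for the pretty good recovery.

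\begin{prop}\label{prop:many}
For every state $\rho_{AB}$ and observables $X^{(1)},\dots,X^{(k)}$ on $A$ with pairwise overlaps at most $c$,
\begin{align}\label{eq:many}
\sum_{i=1}^kP(X^{(i)}|B)\le1+(k-1)\sqrt{2c\,|A|\,R_{\rm pg}(A|B)}\,.
\end{align}
\end{prop}

\begin{proof}
Let $\Pi_i$ be the projection for the $i$th observable, and put $H=\sum_i\Pi_i$, $S=H-\id$, and $\xi=\rho_B^{1/2}$. Let $S_+$ be the positive part of $S$, and $C=S_+^{1/2}\xi S_+^{1/2}$. By \eqref{eq:Rpg} and Cauchy--Schwarz,
\begin{align*}
\tr[\rho S]\le\tr[\rho S_+]\le\sqrt{|A|R_{\rm pg}}\,\|C\|_2\,.
\end{align*}
So it suffices to show $\|C\|_2\le(k-1)\sqrt{2c}$.

On the support of $S_+$ define the positive operators
\begin{align*}
E=H^{-1}S_+\xi S_+H^{-1}\,,\qquad F=\int_0^\infty e^{-tS_+}Ee^{-tS_+}\,dt\,,
\end{align*}
and extend them by zero. Then $E=SF+FS$. Since $S\Pi_i=\sum_{j\ne i}\Pi_j\Pi_i$,
\begin{align*}
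\|C\|_2^2=\tr[EH\xi H]=\sum_{i\ne j}\tr\big[(\Pi_jE\Pi_i)(\Pi_i\xi\Pi_j)\big]+2\re\sum_{i\ne j}\tr\big[(\Pi_iF\Pi_j)(\Pi_j\Pi_i\xi)\big]\,.
\end{align*}
By \eqref{eq:b0} and \eqref{eq:b1}, the second factor in each trace has Hilbert--Schmidt norm at most $\sqrt c$. For the first factors, put $E_i=E^{1/2}\Pi_iE^{1/2}$ and observe that
\begin{align*}
\sum_{i\ne j}\|\Pi_iE\Pi_j\|_2^2=\Big\|\sum_iE_i\Big\|_2^2-\sum_i\|E_i\|_2^2\le\frac{k-1}k\,\|H^{1/2}EH^{1/2}\|_2^2\,.
\end{align*}
The same holds for $F$. Thus
\begin{align*}
\|C\|_2^2\le(k-1)\sqrt c\,\big(\|H^{1/2}EH^{1/2}\|_2+\|2H^{1/2}FH^{1/2}\|_2\big)\,.
\end{align*}
Consider a matrix element between eigenvectors of $S$ with eigenvalues $s,s'>0$. For the two operators on the right it is that of $C$, multiplied respectively by
\begin{align*}
\sqrt{\frac{ss'}{(1+s)(1+s')}}\qquad\text{and}\qquad\frac{2\sqrt{ss'}}{s+s'}\,\frac1{\sqrt{(1+s)(1+s')}}\,.
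\end{align*}
The squares of these numbers sum to at most one, so the two norms sum to at most $\sqrt2\,\|C\|_2$.
\end{proof}

For $k$ mutually unbiased bases, the relations of \cite{berta14} together with the Barnum--Knill bound limit the average guessing probability to roughly $\sqrt{1/k+R_{\rm pg}}$. They give no information below $1/\sqrt k$. Inequality \eqref{eq:many} gives $1/k+\sqrt{2R_{\rm pg}}$, and so guarantees a recovery fidelity independent of the dimension as soon as the average exceeds $1/k$ by a fixed amount.

At most the factor $\sqrt2$ could be removed from \eqref{eq:many}. To see this, take a prime $n\ge k-1$ and the bases of \cite{wocjan05} in dimension $n^2$. Each consists of the Fourier vectors supported on the lines of one parallel class in $\mathbb F_n^2$. The uniform vectors on $k$ lines through the origin have pairwise inner products $1/n=\sqrt c$. Their normalized sum achieves $1+(k-1)\sqrt c$ with trivial $B$, for which $|A|R_{\rm pg}=1$.

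\section{Discussion and open problems}

For conjugate observables, quantum memory changes the Landau--Pollak relation in one way only: the overlap $c$ is replaced by $c\,2^{-H_{\min}(A|B)}$. The same replacement is valid in the bound on the sum of the guessing probabilities of any two observables. For more observables it is valid up to a constant factor.

Three questions remain. First, we have shown that \eqref{eq:mainq} is attained when $1/R$ is an integer no larger than $|A|$, and we do not claim this for other values. For those, the optimal trade-off for Fourier-conjugate bases is confined between two neighbouring ellipses, but we have not determined it. Second, we do not know whether the angle form \eqref{eq:mainq} extends to arbitrary observables with $c|A|R$ in place of $R$. Third, we do not know whether the factor $2$ in \eqref{eq:many} can be dropped when $R_{\rm pg}$ is replaced by $R$, as Proposition~\ref{prop:sum} shows it can for $k=2$.

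\end{document}
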